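# Inverse Continuous-Time Linear Quadratic Regulator: From $K(t)B$ to the Entire Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how much of a finite-horizon continuous-time linear quadratic regulator is determined by the $m\times m$ matrix $K(t)B$, where $K(t)$ is the optimal gain. We consider controllable plants with independent inputs, and gains that converge as the horizon grows; convergence is automatic under detectability or with zero terminal cost. Let $d$ be the largest multiplicity of a factor of the closed-loop transition determinant, an integer determined by $K(t)B$. We prove that the blocks $K(t)A^jB$, $0\le j<d$, determine the closed loop up to a constant change of coordinates, among regulators satisfying an observability condition. The plant, its dimension and the cost may all be unknown. If the plant is given, the same blocks determine the gain of such a regulator when the controllability indices differ by at most $d$, and this threshold is exact for positive definite weights. If $d=1$, every positive definite $R$ that makes $RK(t)B$ symmetric generates $K(t)$ with constant symmetric state and terminal weights. For every admissible plant and control weight, almost every state weight gives $d=1$ for all terminal weights. Examples show that no fixed number of blocks suffices for all regulators.

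## 1 Introduction

Inverse optimal control (IOC) asks which objective explains an observed optimal behavior. The subject goes back to Kalman [1], who characterized optimal constant gains through their return difference. Over a finite horizon the optimal gain varies with time, and this variation carries information that a constant gain does not.

For the continuous-time linear quadratic regulator (LQR), Jameson and Kreindler [2] showed that the symmetry of $RK(t)B$, together with rank and sign conditions, allows a cost to be constructed from the gain $K(t)$. Their weights may depend on time. Li, Yao and Hu [3] treated constant weights with $R$ given, and [4] extended this analysis to partial state observations. For problems with fixed endpoints, Jean and Maslovskaya [5] related non-uniqueness of the cost to a product structure. Cao, Li, Zou and Hu [6] recover $R$ when $F$, or both $Q$ and $F$, are known. They also recover $Q$ and $F$ for a prescribed $R$ in the set $\mathcal R_s$ of weights that make $RK(t)B$ symmetric. More recently, Yu and Ni [7] identified the plant together with the cost, with $F$ a known multiple of $Q$, from a full-rank family of state and input trajectories. All these works assume that the plant is known or that the whole state is measured.

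In [2] and [6], the product $K(t)B$ serves as a compatibility test. It is also a natural observation. An impulse $v$ applied through the actuators at time $t$ moves the state by $Bv$, so the optimal input jumps by $K(t)Bv$. This jump can be recorded without a model and without state coordinates. We ask what it determines, and whether the test that defines $\mathcal R_s$ is already sufficient for constant weights to exist. We have not found either question in the literature.

We make three contributions, all for controllable plants with independent inputs and with gains that converge as the horizon grows. Firstly, we introduce a multiplicity index $d$ and prove that the first $d$ blocks $K(t)A^jB$ determine the return difference up to a time-independent factor. Under an observability condition they therefore determine the closed loop up to coordinates. For a given plant, the remaining ambiguity is governed by the controllability indices. Secondly, for $d=1$ we show that $\mathcal R_s$ is exactly the set of control weights that generate $K(t)$ with constant symmetric $Q$ and $F$. When the terminal cost is zero, $Q$ can be taken positive semi-definite. Thirdly, we give a spectral condition that ensures $d=1$ for every $F$, and show that it holds for almost every $Q$. In particular, the scalar function $K(t)B$ identifies a generic single-input regulator with zero terminal cost, up to coordinates and scale, among observable regulators with zero terminal cost.

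The method comes from integrable systems. Viewed as a pseudo-differential operator, the return difference satisfies the constraint of the Kadomtsev–Petviashvili hierarchy of type C. Krichever and Zabrodin [8] showed that this constraint forces the poles of a solution to have zero momentum; see [9] for matrix solutions. This is the mechanism behind the case $d=1$. Our treatment of multiple poles is inspired by Wilson's description of colliding poles [10] and its matrix version [11]. We do not use results from these papers, and we prove the required local uniqueness statement in full.

Section 2 states the problems. Sections 3 and 4 treat the closed loop and the cost, respectively. Section 5 evaluates $d$ and gives counterexamples, and Section 6 concludes. Two proofs are deferred to the appendices.

*Notations*: $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ are the real symmetric, positive semi-definite and positive definite $n\times n$ matrices. Transposition never includes complex conjugation, and $B^\dagger$ is the Moore–Penrose inverse. We write $\mathcal E$ for the ring of exponential polynomials, that is, finite complex linear combinations of the functions $t^k\mathrm e^{\mu t}$ with $\mu\in\mathbb C$. Formal power series and formal Laurent series in $s$ form the ring $\mathbb C[[s]]$ and the field $\mathbb C((s))$. For a matrix function $f(z)$, we put $f^*(z)=f(-z)^{\rm T}$ and $f'=\mathrm df/\mathrm dz$.

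## 2 Problem Formulation

A regulator $\Sigma=(A,B,Q,R,F)$ is the problem
$$
\min_u\ x(t_f)^{\rm T}Fx(t_f)+\int_{t_0}^{t_f}(x^{\rm T}Qx+u^{\rm T}Ru)\,\mathrm dt,\qquad \dot x=Ax+Bu,\quad x(t_0)=x_0,
$$
where $t_0<t_f$, $Q,F\in\mathbb S^n_+$ and $R\in\mathbb S^m_{++}$. Its solution is $u=K(t)x$ with $K=-R^{-1}B^{\rm T}P$, where
$$
-\dot P=A^{\rm T}P+PA-K^{\rm T}RK+Q,\qquad P(t_f)=F. \tag{1}
$$
The solution of (1) exists for all $t\le t_f$. Unless stated otherwise, every regulator in this paper satisfies the following assumptions.

* **(A1)** $(A,B)$ is controllable and $\operatorname{rank}B=m$.
* **(A2)** $K(t)$ has a limit as $t\to-\infty$.

Under (A1), assumption (A2) holds whenever $F=0$ or $(Q,A)$ is detectable [12]. It restricts the model only; the data are taken on $[t_0,t_f]$.

Put $N=BR^{-1}B^{\rm T}$ and
$$
H=\begin{bmatrix}A&-N\\-Q&-A^{\rm T}\end{bmatrix},\qquad 
\begin{bmatrix}X(t)\\Y(t)\end{bmatrix}=\mathrm e^{(t-t_f)H}\begin{bmatrix}I\\F\end{bmatrix},\qquad \tau=\det X .
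$$
Then $P=YX^{-1}$, and $X$ is the closed-loop transition matrix. Hence $\tau$ and the entries of $\tau K$ belong to $\mathcal E$, the gain extends meromorphically to $\mathbb C$, and
$$
\dot\tau/\tau=\operatorname{tr}A+\operatorname{tr}K(t)B. \tag{2}
$$

**Definition 2.1** The *multiplicity index* $d$ of $\Sigma$ is the least positive integer such that $\tau$ is not divisible in $\mathcal E$ by $p^{d+1}$ for any $p\in\mathcal E$ having a complex zero.

The index is finite, since $\tau$ solves a linear differential equation with constant coefficients and so has zeros of bounded order. If all its zeros are simple, then $d=1$. By (2), $K(t)B$ determines $\tau$ up to an exponential factor, and therefore determines $d$.

We call $K(t)A^jB$, $j=0,1,\dots$, the *blocks* of $\Sigma$. They are the coefficients of the return difference
$$
W(t,z)=I-K(t)(zI-A)^{-1}B=I-\sum_{j\ge0}K(t)A^jB\,z^{-j-1}.
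$$

**Problem 1** Decide whether $K(t)B$, or the first few blocks, determine

* (1a) the closed loop up to state coordinates, when the plant is unknown;
* (1b) the gain $K(t)$, when the plant is given.

The second problem concerns the set introduced in [6],
$$
\mathcal R_s=\{\hat R\in\mathbb S^m_{++}\mid \hat RK(t)B\text{ is symmetric for all }t\in[t_0,t_f]\}.
$$

**Problem 2** Decide whether every $\hat R\in\mathcal R_s$ generates $K(t)$ together with some constant $\hat Q$ and $\hat F$.

It is convenient to subtract the terminal values. Put $K_f=K(t_f)$, $A_f=A+BK_f$, $\tilde K=K-K_f$ and $\tilde P=P-F$. Then $B^{\rm T}\tilde P=-R\tilde K$, and (1) becomes
$$
-\dot{\tilde P}=A_f^{\rm T}\tilde P+\tilde PA_f-\tilde K^{\rm T}R\tilde K+\tilde Q,\qquad \tilde Q=Q+A^{\rm T}F+FA-K_f^{\rm T}RK_f, \tag{3}
$$
with $\tilde P(t_f)=0$. We call $\Sigma$ *minimal* if $(\tilde Q,A_f)$ is observable. For $F=0$ this means that $(Q,A)$ is observable. The next lemma explains the name.

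**Lemma 2.2** *The subspace $\mathcal N=\{x\mid \tilde K(t)A_f^jx=0\text{ for all }t,j\}$ is the unobservable subspace of $(\tilde Q,A_f)$, and $\tilde P(t)\mathcal N=0$.*

*Proof* Let the columns of $E$ be a basis of $\mathcal N$, so that $A_fE=E\Lambda$ for some $\Lambda$. The matrix $D=\dot PE$ satisfies $B^{\rm T}D=-R\dot KE=0$. Differentiating (1) gives $-\ddot P=(A+BK)^{\rm T}\dot P+\dot P(A+BK)$, so $-\dot D=A^{\rm T}D+D\Lambda$. By induction, $B^{\rm T}(A^{\rm T})^jD=0$ for all $j$. Controllability gives $D=0$, whence $\tilde PE=0$ and $\tilde QE=0$.

Conversely, let $A_fE=E\Lambda$ and $\tilde QE=0$. By (3), $\tilde PE$ solves a homogeneous linear equation with zero terminal value. Thus $\tilde PE=0$ and $\tilde KE=0$. ∎

So $\Sigma$ is minimal exactly when $(A_f,B,\tilde K(\cdot))$ is a minimal realization, with the rows of all the matrices $\tilde K(t)$ taken as outputs. Finitely many times suffice to span these rows, also when two regulators are compared. We may therefore use the state-space isomorphism theorem: two minimal realizations with the same Markov parameters are similar [13].

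We will also use an elementary formula. If $M\in\mathbb R^{m\times n}$ and $MB$ is symmetric, then
$$
\mathcal Y(M)=(B^\dagger)^{\rm T}M+M^{\rm T}B^\dagger-(B^\dagger)^{\rm T}MBB^\dagger\in\mathbb S^n,\qquad B^{\rm T}\mathcal Y(M)=M. \tag{4}
$$

## 3 Reconstruction of the Closed Loop

In this section we solve Problem 1. We regard two return differences as operators in $t$, show that their quotient has no poles, and deduce that the quotient is constant.

We use formal pseudo-differential operators [14]. These are series $\sum_{j\le j_0}a_j\partial^j$, with matrix coefficients over a commutative differential algebra, multiplied by the rule
$$
f(\partial)\,a=\sum_{k\ge0}\frac1{k!}\,a^{(k)}f^{(k)}(\partial). \tag{5}
$$
The adjoint $(a\partial^j)^*=(-\partial)^ja^{\rm T}$ reverses products. Operators of the form $I+O(\partial^{-1})$ are called *monic*, and they form a group. The return difference defines the monic operator $W=I-K(\partial-A)^{-1}B$. It satisfies a time-varying form of Kalman's identity [1].

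**Lemma 3.1** *The operator $W^*RW$ has constant coefficients.*

*Proof* Let $\mathcal G=(\partial-A)^{-1}B$. Then $B=(\partial-A)\mathcal G$ and $B^{\rm T}=\mathcal G^*(-\partial-A^{\rm T})$. Using $RK=-B^{\rm T}P$ and (1), we obtain
$$
W^*RW=R+\mathcal G^*\big[(-\partial-A^{\rm T})P+P(\partial-A)+K^{\rm T}RK\big]\mathcal G=R+\mathcal G^*Q\mathcal G.\qquad∎
$$

The main technical step is local. An operator over $\mathbb C((s))$, with $\partial=\mathrm d/\mathrm ds$, is called *regular* if its coefficients lie in $\mathbb C[[s]]$. The following proposition says that a singularity of multiplicity $\kappa$ is determined by $\kappa$ coefficients.

**Proposition 3.2** *Let $W_1,W_2$ be monic $m\times m$ operators over $\mathbb C((s))$, and let $\kappa\ge1$ be an integer. Suppose that, for $i=1,2$,*

1. *$W_i^*R_iW_i$ is regular for some constant nonsingular symmetric $R_i$;*
2. *$s^lW_i$ is regular for some $l$;*
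3. *the trace of the coefficient of $\partial^{-1}$ in $W_i$ has residue $-\kappa$.*

*If $W_1-W_2=O(\partial^{-\kappa-1})$, then $W_1^{-1}W_2$ is regular.*

*Proof* See Appendix A. ∎

Two lemmas are needed to pass from regularity to constancy. An $n$-dimensional subspace of $\mathbb R^{2n}$ or $\mathbb C^{2n}$, with basis matrix $\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$, is *Lagrangian* if $X^{\rm T}Y$ is symmetric. It is a *graph* if $X$ is nonsingular. The first lemma is classical [15], and we include a proof for completeness.

**Lemma 3.3** *If $\mathcal L$ is a real Lagrangian subspace, then $\mathrm e^{sH}\mathcal L$ is a graph for all real $s$ outside a discrete set. This holds under (A1) for any $Q\in\mathbb S^n$.*

*Proof* See Appendix B. ∎

**Lemma 3.4** *Let $K_1,K_2$ be the gains of two regulators. If a constant linear combination $f$ of their entries belongs to $\mathcal E$, then $f$ is constant.*

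*Proof* We first show that $f$ is bounded on $\mathbb R$. Otherwise there are times $t_k$ such that $c_k=\max_{0\le s\le1}|f(t_k+s)|\to\infty$. The translates of $f$ span a finite-dimensional space. Along a subsequence, $f(t_k+\cdot)/c_k$ therefore converges on $[0,1]$ to a nonzero analytic function $g$.

By compactness, we may also assume that the range of $\left[\begin{smallmatrix}X_i(t_k)\\Y_i(t_k)\end{smallmatrix}\right]$ converges to a real Lagrangian subspace $\mathcal L_i$, for $i=1,2$. By Lemma 3.3, there is $s\in[0,1]$ such that $g(s)\neq0$ and both $\mathrm e^{sH_i}\mathcal L_i$ are graphs. Then the matrices $P_i(t_k+s)$ converge while $|f(t_k+s)|\to\infty$, a contradiction.

An exponential polynomial that is bounded on $\mathbb R$ is a linear combination of functions $\mathrm e^{\mathrm i\omega t}$ with real $\omega$. Thus $f$ is almost periodic. By (A2) it has a limit at $-\infty$, so it is constant. ∎

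We can now answer Problem (1a).

**Theorem 3.5** *Let $\Sigma_1,\Sigma_2$ satisfy (A1) and (A2) and have the same number of inputs. Their state dimensions and weights may differ. Let $d$ be the multiplicity index of $\Sigma_1$, and suppose that*
$$
K_1(t)A_1^jB_1=K_2(t)A_2^jB_2,\qquad 0\le j<d,\quad t\in[t_0,t_f].
$$
*Then $W_2(t,z)=W_1(t,z)C(z)$ with $C$ independent of $t$, and*
$$
\tilde K_1(t)A_{f,1}^jB_1=\tilde K_2(t)A_{f,2}^jB_2\qquad\text{for all }j\ge0. \tag{6}
$$
*If both regulators are minimal, then $n_1=n_2$, and there is a constant nonsingular $T$ such that*
$$
TB_2=B_1,\qquad T\big(A_2+B_2K_2(t)\big)=\big(A_1+B_1K_1(t)\big)T. \tag{7}
$$

*Proof* By (2), $\tau_2/\tau_1$ is a constant times an exponential. Let $\mu_1,\dots,\mu_k$ be a $\mathbb Z$-basis of the group generated by its exponent and the exponents occurring in $X_i,Y_i$. Then
$$
\mathcal E_0=\mathbb C[t,\mathrm e^{\pm\mu_1t},\dots,\mathrm e^{\pm\mu_kt}]
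$$
is a Laurent polynomial ring over $\mathbb C[t]$, and hence a unique factorization domain. It is closed under differentiation, and $\tau_2/\tau_1$ is one of its units. The coefficients of the operator $C=W_1^{-1}W_2=\sum_{j\ge0}C_j\partial^{-j}$ have entries in $\mathcal E_0[1/\tau_1]$.

Firstly, we show that these entries lie in $\mathcal E_0$. Suppose that one of them is $f/g$ in lowest terms, and that an irreducible $p$ divides $g$. Write $\tau_1=p^\kappa h$ with $\kappa\ge1$ and $p\nmid h$. By Hadamard's factorization theorem, an element of $\mathcal E_0$ without complex zeros is a single exponential term, and hence a unit. So $p$ has a zero. It follows that $\kappa\le d$. It also follows that $p\nmid\dot p$, because $\dot p/p$ has a pole.

By the Nullstellensatz, there is a $\mathbb C$-algebra homomorphism $\chi:\mathcal E_0\to\mathbb C$ with $\chi(p)=0$ and $\chi(fh\dot p)\ne0$. Define
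$$
\iota(a)=\sum_{l\ge0}\chi(a^{(l)})\,s^l/l!\ \in\mathbb C[[s]].
$$
By Leibniz's rule, $\iota$ is a homomorphism that commutes with differentiation. The series $\iota(p)$ has order one, and both $\iota(\tau_i)$ have order $\kappa$. Hence $\iota$ extends to a map $\mathcal E_0[1/\tau_1]\to\mathbb C((s))$, and $\iota(f/g)$ has a pole.

The operators $\iota(W_i)$ satisfy the three conditions of Proposition 3.2. The first follows from Lemma 3.1, the second holds because $\tau_iK_i$ has entries in $\mathcal E_0$, and the third follows from (2). Since $\kappa\le d$, their difference is $O(\partial^{-\kappa-1})$. Thus $\iota(C)$ is regular, which contradicts the pole of $\iota(f/g)$.

Secondly, we show by induction that each $C_j$ is constant. We have $C_0=I$. If $C_0,\dots,C_{j-1}$ are constant, the coefficient of $\partial^{-j}$ in $W_2=W_1C$ gives
$$
C_j=-K_2A_2^{j-1}B_2+\sum_{l<j}K_1A_1^{j-l-1}B_1C_l .
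$$
Lemma 3.4 applies to each entry. So $C$ has constant coefficients, and $W_2(t,z)=W_1(t,z)C(z)$.

Finally, the matrix
$$
W_i(t,z)W_i(t_f,z)^{-1}=I-\tilde K_i(t)(zI-A_{f,i})^{-1}B_i
$$
is the same for $i=1,2$, which is (6). In the minimal case, the isomorphism theorem gives $T$ with $TB_2=B_1$, $TA_{f,2}=A_{f,1}T$ and $\tilde K_2=\tilde K_1T$. This implies (7). ∎

**Remark 3.6** At a fixed time, realization theory needs $n_1+n_2$ Markov parameters in general to compare two transfer functions. Theorem 3.5 replaces this number by $d$, which equals one for generic regulators of any dimension (Section 5). The factor $C(z)$ cannot be removed, since for a constant gain the first block is only a constant matrix.

We turn to Problem (1b). Let $\nu_1,\dots,\nu_m$ be the controllability indices of $(A,B)$.

**Theorem 3.7** *Let $\Sigma_1,\Sigma_2$ satisfy (A1) and (A2), with the same plant $(A,B)$. Suppose that their first $r$ blocks coincide, where $r$ is at least the multiplicity index of $\Sigma_1$. Then $K_1\equiv K_2$ in each of the following cases:*

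1. *$K_1(t_1)=K_2(t_1)$ at one time $t_1$, as happens when $F_1=F_2=0$;*
2. *$\Sigma_1$ is minimal and $\max\nu_i-\min\nu_i\le r$.*

*Conversely, let $r\ge1$, $\max\nu_i-\min\nu_i>r$ and $Q_1,F_1\succ0$. Then some regulator with the same plant, the same $R$, and $Q_2,F_2\succ0$ has the same first $r$ blocks as $\Sigma_1$ but a different gain.*

*Proof* In the first case, evaluation at $t_1$ gives $C(z)=I$ in Theorem 3.5. All blocks then coincide, and $K_1=K_2$ by controllability.

In the second case, the two realizations in (6) have the same dimension, so both are minimal and (7) holds. Thus $TB=B$ and $TA-AT=BG$, where $G=K_1T-K_2$ is constant. If $j<r$ and $TA^jB=A^jB$, then $GA^jB=0$, and hence $TA^{j+1}B=A^{j+1}B$. Therefore $T-I$ belongs to
$$
\mathcal Z_r=\{\Delta\mid \Delta A^jB=0\text{ for }0\le j\le r,\ \ \operatorname{range}(\Delta A-A\Delta)\subseteq\operatorname{range}B\}.
$$
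This space is unchanged by state feedback, so its dimension can be computed in the Brunovský form [13], which consists of integrator chains of lengths $\nu_i$. The range condition says that the rows of $\Delta$ in the $i$-th chain are $\zeta_i,\zeta_iA,\dots,\zeta_iA^{\nu_i-1}$ for some row vector $\zeta_i$. The other condition says that $\zeta_iA^jB=0$ for $j<\nu_i+r$. Since $\operatorname{rank}[B,\dots,A^{l-1}B]=\sum_k\min(\nu_k,l)$, we obtain
$$
\dim\mathcal Z_r=\sum_{i,k}\max(\nu_k-\nu_i-r,\,0).
$$
Under the stated condition this is zero. Hence $T=I$ and $K_1=K_2$.

For the converse, take $0\ne\Delta\in\mathcal Z_r$ and put $T=I+\varepsilon\Delta$ with $\varepsilon\neq0$. Define $G$ by $BG=TA-AT$, and put $K_2=K_1T-G$. Then $GA^jB=0$ for $j<r$, so the first $r$ blocks coincide. Also (7) holds. If $K_2$ were equal to $K_1$, then $T$ would commute with $A_{f,1}$ and fix $B$, forcing $T=I$. So $K_2\ne K_1$.

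Since $GB=0$, formula (4) defines $Y_0=\mathcal Y(RG)$. The matrix $P_2=T^{\rm T}P_1T+Y_0$ satisfies $B^{\rm T}P_2=-RK_2$. From $AT=TA-BG$ we get
$$
T^{\rm T}P_1AT=(P_2-Y_0)A+(K_2+G)^{\rm T}RG .
$$
Multiplying (1) for $\Sigma_1$ by $T^{\rm T}$ and $T$ now shows that $P_2$ solves (1) with
$$
Q_2=T^{\rm T}Q_1T+G^{\rm T}RG-A^{\rm T}Y_0-Y_0A,\qquad F_2=T^{\rm T}F_1T+Y_0 .
$$
Both matrices are positive definite for small $\varepsilon$. ∎

## 4 Reconstruction of the Cost

In this section we solve Problem 2 for $d=1$. We say that constant weights $\hat Q,\hat F\in\mathbb S^n$ and $\hat R\in\mathbb S^m_{++}$ *generate* $K$ if the corresponding equation (1) has a solution $\hat P$ on $[t_0,t_f]$ with $B^{\rm T}\hat P=-\hat RK$. The cost then equals
$$
x_0^{\rm T}\hat P(t_0)x_0+\int_{t_0}^{t_f}(u-Kx)^{\rm T}\hat R(u-Kx)\,\mathrm dt,
$$
so $u=Kx$ is its unique minimizer. The symmetry of $B^{\rm T}\hat PB$ forces $\hat R\in\mathcal R_s$. We prove the converse by comparing the regulator with a copy of itself in other input coordinates.

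**Theorem 4.1** *Let $\Sigma$ satisfy (A1) and (A2), with $d=1$. For every $\hat R\in\mathcal R_s$, there are constant $\hat Q,\hat F\in\mathbb S^n$ such that $(\hat Q,\hat R,\hat F)$ generates $K$. Moreover:*

1. *if $F=0$, one can take $\hat F=0$ and $\hat Q\succeq0$;*
2. *if $Q,F\succ0$, one can take $\hat Q,\hat F\succ0$ for all $\hat R\in\mathcal R_s$ sufficiently close to $R$.*

*Proof* Since $RKB$ and $\hat RKB$ are symmetric, $R^{-1}\hat R$ commutes with $K(t)B$. Let $S$ be its square root with positive eigenvalues. This is a polynomial in $R^{-1}\hat R$, so it commutes with $K(t)B$ and satisfies $S^{\rm T}RS=\hat R$.

The regulator $(A,BS^{-1},Q,S^{-\rm T}RS^{-1},F)$ has Riccati solution $P$ and gain $SK$. It therefore has the same $A_f$ and the same first block as $\Sigma$. By (6),
$$
S\tilde K(t)A_f^jB=\tilde K(t)A_f^jBS\qquad\text{for all }j\ge0 .
$$
On $\mathbb R^n/\mathcal N$, the realizations $(A_f,B,S\tilde K)$ and $(A_f,BS,\tilde K)$ are minimal, and hence similar. Identify the quotient with a fixed complement of $\mathcal N$, and extend the similarity by the identity on $\mathcal N$. Since $\tilde P\mathcal N=0$ by Lemma 2.2, the resulting matrix $T$ satisfies
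$$
\tilde PTA_f=\tilde PA_fT,\qquad \tilde PTB=\tilde PBS,\qquad \tilde KT=S\tilde K .
$$
Consequently $B^{\rm T}(T^{\rm T}\tilde PT)=-\hat R\tilde K$, and $T^{\rm T}\tilde PT$ solves the differential equation in (3) with weights $\hat R$ and $T^{\rm T}\tilde QT$. Define
$$
\hat F=F+\mathcal Y\big((R-\hat R)K_f\big),\qquad 
\hat Q=T^{\rm T}\tilde QT-A^{\rm T}\hat F-\hat FA+K_f^{\rm T}\hat RK_f .
$$
Then $B^{\rm T}\hat F=-\hat RK_f$. Reversing the passage from (1) to (3) shows that $\hat P=\hat F+T^{\rm T}\tilde PT$ is the required solution.

If $F=0$, then $K_f=0$, so $\hat F=0$ and $\hat Q=T^{\rm T}QT\succeq0$. For the last statement, note that $TA_f^jB=A_f^jBS$ modulo $\mathcal N$. By controllability, $T\to I$ as $\hat R\to R$, and hence $(\hat Q,\hat F)\to(Q,F)$. ∎

Together with Theorem 3.7, this recovers the entire cost from the first block.

**Corollary 4.2** *Let the plant be given and satisfy (A1). Suppose that the terminal cost is known to be zero and that $d=1$. Then $(\hat Q,\hat R)\mapsto\hat R$ is a bijection from the pairs in $\mathbb S^n_+\times\mathbb S^m_{++}$ that produce the observed $K(t)B$ onto $\mathcal R_s$. In particular, $K(t)B$ determines the cost up to scale if and only if $\mathcal R_s$ is a ray, which is always the case for $m=1$.*

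*Proof* Every such pair generates $K$, by the first case of Theorem 3.7. The map is onto by Theorem 4.1. It is injective because, for a controllable plant, $K$, $R$ and $F$ determine $Q$ [3, 6]. ∎

For $m=1$, the plant need not be given. Among minimal regulators with zero terminal cost, (7) at $t=t_f$ shows that the plants are similar. Hence, if $d=1$, the scalar function $K(t)B$ determines $n$ and the triple $(A,B,Q/R)$ up to state coordinates.

**Remark 4.3** For $F\ne0$, an indefinite $\hat Q$ may be unavoidable. Take $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $B=R=F=I$ and $Q=I-A-A^{\rm T}$. Then $K\equiv-I$ and $d=1$. The choice $\hat R=\operatorname{diag}(2,1)$ forces $\hat P=\hat R$ and $\hat Q=\left[\begin{smallmatrix}2&-2\\-2&1\end{smallmatrix}\right]$.

## 5 Evaluation of the Multiplicity Index

In this section we show that $d=1$ is the typical case, and then examine the hypotheses through examples. Throughout, $\sigma=t_f-t$.

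When $(Q,A)$ is detectable, let $P_+$ be the stabilizing solution of the algebraic Riccati equation, and put $A_+=A-NP_+$. The following criterion does not involve $F$.

**Theorem 5.1** *Let (A1) hold, let $(Q,A)$ be detectable, and let the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_+$ be linearly independent over $\mathbb Q$. Then $d\le2$ for every $F\in\mathbb S^n_+$. If, in addition, the left eigenvectors $\ell_i$ of $A_+$ satisfy $\ell_i^{\rm T}N\ell_i\ne0$ for all $i$, then $d=1$ for every $F\in\mathbb S^n_+$. This additional condition is automatic if $m=1$ or if all $\lambda_i$ are real.*

*Proof* Firstly, we compute $\tau$. Let $\Gamma\succ0$ solve $A_+\Gamma+\Gamma A_+^{\rm T}+N=0$, and put $D=F-P_+$. Solving the Hamiltonian system gives
$$
Y-P_+X=\mathrm e^{A_+^{\rm T}\sigma}D,\qquad X=\mathrm e^{-A_+\sigma}(I+\Gamma D)-\Gamma\mathrm e^{A_+^{\rm T}\sigma}D .
$$
The matrix $P_-=P_+-\Gamma^{-1}$ also solves the algebraic Riccati equation, and $A_-=A-NP_-=-\Gamma A_+^{\rm T}\Gamma^{-1}$ is antistable. We have $A_-^{\rm T}P_-+P_-A_-=-(Q+P_-NP_-)$. By detectability, the right-hand side annihilates no eigenvector of $A_-$, so $P_-\prec0$. Hence $I+\Gamma D=\Gamma(F-P_-)$ is nonsingular, and $Z=-D(I+\Gamma D)^{-1}$ is symmetric.

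Pass to complex coordinates that diagonalize $A_+$, transforming $\Gamma$ and $Z$ by the corresponding congruences. Then $\Gamma_{ii}=-\ell_i^{\rm T}N\ell_i/(2\lambda_i)$. Up to a factor without zeros, $\tau$ equals
$$
f(y)=\det(I+E\Gamma EZ),\qquad E=\operatorname{diag}(y_1,\dots,y_n),\quad y_i=\mathrm e^{\lambda_i\sigma}.
$$
By the Cauchy–Binet formula, $f$ has degree at most two in each variable. Also $f(0)=1$.

Secondly, we relate divisibility in $\mathcal E$ to factors of $f$. Suppose that $\tau=p^kg$ in $\mathcal E$, where $p$ has a zero. By rational independence, this identity holds in a Laurent polynomial ring generated over $\mathbb C[t]$ by $\eta_i=\mathrm e^{\lambda_i\sigma/l}$, for some integer $l$, and by further independent exponentials. There $p$ is not a unit, so $f(\eta_1^l,\dots,\eta_n^l)$ vanishes to order at least $k$ along a hypersurface. The map $\eta_i\mapsto\eta_i^l$ is locally biholomorphic on $(\mathbb C\setminus\{0\})^n$. Thus $f$ also vanishes to order at least $k$ along a hypersurface, and so has a factor of multiplicity at least $k$. The degree bound gives $d\le2$.

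Finally, let all $\Gamma_{ii}\ne0$. Suppose that $f=p^2g$ for polynomials with $p$ nonconstant and $p(0)=g(0)=1$. Let $\mathcal I$ index the variables occurring in $p$. By the degree bound, none of them occurs in $g$. Setting all other variables to zero therefore turns $f$ into $p^2$.

For $i\in\mathcal I$, keeping only $y_i$ gives $1+\Gamma_{ii}Z_{ii}y_i^2$. This is a square only if $Z_{ii}=0$. For distinct $i,j\in\mathcal I$, keeping only $y_i,y_j$ then gives
$$
(1+\Gamma_{ij}Z_{ij}y_iy_j)^2-\Gamma_{ii}\Gamma_{jj}Z_{ij}^2y_i^2y_j^2 ,
$$
which is a square only if $Z_{ij}=0$. So the principal submatrix of $Z$ on $\mathcal I$ vanishes. Then $p^2=1$, a contradiction. The last assertion holds because $B^{\rm T}\ell_i\ne0$ by controllability. ∎

The next proposition shows that these conditions are generic for each fixed plant.

**Proposition 5.2** *Fix $(A,B)$ satisfying (A1), and fix $R\succ0$. For almost every $Q\in\mathbb S^n_{++}$, one has $d=1$ for all $F\in\mathbb S^n_+$.*

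*Proof* Choose rationally independent real numbers $\lambda_1^0,\dots,\lambda_n^0$. We first find $K_0$ such that $A+BK_0$ has these eigenvalues and $RK_0B$ is symmetric. Normalize $R=I$ and $B=\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$, and partition $A$ accordingly. The pair $(A_{11},A_{12})$ is controllable. A coordinate change $x_2\mapsto x_2-Lx_1$ preserves $B$ and, by pole placement, gives $A_{11}$ the first $n-m$ eigenvalues. In these coordinates take $K_0=[-A_{21},\,K_{02}]$. Here the symmetric matrix $K_{02}$ is chosen so that $A_{22}+K_{02}$ is triangular with the remaining eigenvalues.

Put $P_0=\mathcal Y(-RK_0)$ and $Q_0=K_0^{\rm T}RK_0-A^{\rm T}P_0-P_0A$. The Hamiltonian matrix of $Q_0\in\mathbb S^n$ has eigenvalues $\pm\lambda_i^0$.

Now let $\pm\lambda_i$ be the eigenvalues of $H$ for a general $Q$, and let $0\ne k\in\mathbb Z^n$. The product of the numbers $\sum_i\pm k_i\lambda_{\pi(i)}$, over all signs and permutations $\pi$, is a symmetric polynomial in the $\lambda_i^2$. It is therefore a polynomial in $Q$, and it is nonzero at $Q_0$. So rational independence holds for almost every $Q$.

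Next, consider the complex symmetric $Q$ for which $H$ has an invariant Lagrangian subspace that is not a graph. They form an algebraic set, because the Lagrangian subspaces form a projective variety. This set does not contain $Q_0$. Indeed, at $Q_0$ the spectrum is real and simple, so all invariant subspaces are real and Lemma 3.3 applies. The real points of the set therefore have measure zero.

If $\ell_i^{\rm T}N\ell_i=0$, then
$$
\{(x,\,P_+x+c\ell_i)\mid \ell_i^{\rm T}x=0,\ c\in\mathbb C\}
$$
is an invariant Lagrangian subspace that is not a graph. Hence both conditions of Theorem 5.1 hold for almost every $Q\succ0$. ∎

For fixed $F$, the matrix $\tilde Q$ in (3) is nonsingular for almost every $Q$, and then $\Sigma$ is minimal. Theorems 3.5 and 3.7 now give the following.

**Corollary 5.3** *Fix a plant satisfying (A1), and fix $R\succ0$ and $F\succeq0$. For almost every $Q\succ0$, the following statements hold within the class of regulators satisfying (A1) and (A2).*

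1. *Among minimal regulators, $K(t)B$ determines the state dimension and the closed loop in the sense of (7).*
2. *If the plant is given and its controllability indices differ by at most one, then $K(t)B$ determines $K(t)$. For $F\succ0$, this condition on the indices is also necessary.*

We close with three examples. Let $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

**Example 5.4** (One block does not suffice for $d=2$.) Take $A=\omega J$, $B=Q=R=I$ and $F=0$. Then $K=-\tanh\sigma\,I$ and $\tau=\cosh^2\sigma$, so $d=2$. The first block does not depend on $\omega$, whereas $\tilde KA_fB=-\omega\tanh\sigma\,J$ does.

Theorem 4.1 also fails here. We have $\mathcal R_s=\mathbb S^2_{++}$, but a weight $\hat R$ forces $\hat P=\tanh\sigma\,\hat R$ and
$$
\hat Q=\hat R-\omega\tanh\sigma\,(\hat RJ-J\hat R).
$$
For $\omega\ne0$, this is constant only when $\hat R$ is a multiple of $I$.

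**Example 5.5** (No fixed number of blocks suffices.) Fix $r\ge1$ and put $n=2^{r+1}$. Consider the integrator chain with basis $e_0,\dots,e_{n-1}$, where $B=e_0$, $Ae_j=e_{j+1}$ and $e_n=0$. Let $Q=0$, $R=1$ and $\theta=1+\sigma$. For a nonempty $\mathcal I\subseteq\{0,\dots,n-1\}$, let $\Phi(\theta)$ have rows $j!\,e_j^{\rm T}\mathrm e^{A\theta}$, $j\in\mathcal I$. Then $\Phi B=(\theta^j)_{j\in\mathcal I}$, and
$$
P=\Phi(\theta)^{\rm T}\Big(\int_0^\theta\Phi BB^{\rm T}\Phi^{\rm T}\Big)^{-1}\Phi(\theta)\succeq0
$$
solves (1) with $F=P(t_f)$. Its blocks are
$$
KA^kB=-\theta^{-k-1}\sum_{j\in\mathcal I}c_j\,j(j-1)\cdots(j-k+1),
$$
where $\sum_{j\in\mathcal I}c_j/(i+j+1)=1$ for $i\in\mathcal I$. Equivalently,
$$
1-\sum_{j\in\mathcal I}\frac{c_j}{z+j+1}=\prod_{j\in\mathcal I}\frac{z-j}{z+j+1}. \tag{8}
$$

Split $\{0,\dots,n-1\}$ according to the parity of the binary digit sum. By Prouhet's theorem [16], the two parts have equal power sums of degrees $0,\dots,r$. Taking logarithms shows that their products (8) agree up to $O(z^{-r-1})$. Hence their first $r$ blocks coincide. The products are different, so the gains are different. Both gains tend to zero as $t\to-\infty$, so a relation $W_2=W_1C(z)$ would force $C=I$. The conclusion of Theorem 3.5 therefore fails.

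For $r=1$, the two parts are $\{0,3\}$ and $\{1,2\}$. They give two different regulators of the fourfold integrator with $K(t)B=-8/\theta$.

**Example 5.6** (Assumption (A2) cannot be dropped.) Let $A_0=\operatorname{diag}(1,2,3)$ and $b=(1,1,1)^{\rm T}$. The positive semi-definite matrices
$$
P_a=\operatorname{diag}(0,0,6),\qquad P_b=\begin{bmatrix}18&-24&0\\-24&36&0\\0&0&0\end{bmatrix}
$$
both satisfy $A_0P+PA_0=Pbb^{\rm T}P$ and $b^{\rm T}Pb=6$. Take $A=A_0\otimes I+I\otimes J$, $B=b\otimes I$, $Q=0$ and $R=I$. For an orthogonal projector $\Pi_0$ on $\mathbb R^2$, put $\Pi=\mathrm e^{-J\sigma}\Pi_0\mathrm e^{J\sigma}$. Then
$$
P=P_a\otimes\Pi+P_b\otimes(I-\Pi)
$$
solves (1) with $F=P(t_f)$. Here $K(t)B=-6I$, so $d=1$. The gain is constant when $\Pi_0=I$, but periodic and nonconstant when $\Pi_0$ has rank one. Thus (6) fails for this pair.

## 6 Conclusions and Future Work

We have studied what the blocks $K(t)A^jB$ reveal about a finite-horizon regulator satisfying (A1) and (A2). Firstly, $d$ blocks determine the closed loop up to coordinates among minimal regulators, and for a given plant the remaining ambiguity is governed by the controllability indices. Secondly, when $d=1$, the symmetry test defining $\mathcal R_s$ is sufficient for constant symmetric weights to exist. Finally, $d=1$ for almost every $Q$ and all $F$, while both conclusions about the first block can fail for $d=2$.

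The number $d$ of blocks is optimal for $d\le2$ and cannot be replaced by a constant. We have not determined the optimal number for $d\ge3$. Our results concern exact data, and stable reconstruction from noisy measurements of $K(t)B$ remains open.

## Appendix A Proof of Proposition 3.2

Let $\mathbb L=\mathbb C((z^{-1}))$. A matrix over $\mathbb L$ is identified with a constant-coefficient operator by putting $z=\partial$. Linear independence of rows or columns always refers to the field $\mathbb C$. Rule (5) gives
$$
\beta s^{-1}\gamma=\sum_{k\ge0}(-1)^ks^{-k-1}\,\beta^{(k)}\gamma,\qquad s^{-1}\Psi's^{-1}=s^{-1}\Psi-\Psi s^{-1}. \tag{9}
$$
The second identity follows from $\Psi s-s\Psi=\Psi'$. We need two facts.

**(F1)** *An $\mathbb L$-subspace of $\mathbb L^\rho$ that is stable under $\mathrm d/\mathrm dz$ has a basis of constant vectors.* Indeed, take its reduced echelon basis. The derivative of each basis vector lies in the subspace and has zero pivot entries, so it vanishes.

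**(F2)** *If $\beta$ has independent columns and $\beta s^{-1}\gamma=0$, then $\gamma=0$.* Indeed, by (9) the columns of $\gamma$ lie in $\{v\mid\beta^{(k)}v=0\text{ for all }k\}$. This subspace is stable under differentiation and contains no nonzero constant vector. It is zero by (F1).

**Lemma A.1** *Let $V=I+\beta s^{-1}\gamma$, where $\beta$ is a polynomial $m\times\rho$ matrix with independent columns, and $\gamma\in\mathbb L^{\rho\times m}$ has independent rows. Suppose that $V^*RV=R$, with $R$ constant, symmetric and nonsingular. Then there is a polynomial matrix $\Psi$, with $\det\Psi\not\equiv0$, such that*
$$
\Psi'=\beta^*R\beta,\qquad \gamma^*\Psi=R\beta,\qquad \Psi\gamma=-\beta^*R,\qquad \Psi^*=-\Psi. \tag{10}
$$
*The monic polynomial $q$ proportional to $\det\Psi$ is even or odd, the matrix $q\gamma$ is polynomial, and*
$$
q'/q=-\operatorname{tr}\beta\gamma . \tag{11}
$$

*Proof* Let $\Psi$ be any polynomial primitive of $\beta^*R\beta$. By (9), the equation $V^*RV=R$ reads
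$$
(R\beta-\gamma^*\Psi)\,s^{-1}\gamma+\gamma^*s^{-1}(\beta^*R+\Psi\gamma)=0. \tag{12}
$$
Write $R\beta-\gamma^*\Psi=\gamma^*\Lambda_1+\delta\Lambda_2$, where $[\gamma^*,\delta]$ has independent columns and $\Lambda_1,\Lambda_2$ are constant. By (F2), $\Lambda_2\gamma=0$, so $\Lambda_2=0$. Replacing $\Psi$ by $\Psi+\Lambda_1$ gives the second identity in (10). Then (12) and (F2) give the third.

The matrix $\Psi+\Psi^*$ has zero derivative. The second identity and the adjoint of the third give $\gamma^*(\Psi+\Psi^*)=0$. Hence $\Psi^*=-\Psi$.

If $\Psi v=0$ with $v\in\mathbb L^\rho$, then $\beta v=0$. Hence $\Psi'v=0$, and so $\Psi v'=0$. By (F1), $\ker\Psi$ is spanned by constant vectors. These are annihilated by $\beta$, so the kernel is zero.

The parity of $q$ follows from $\Psi^*=-\Psi$, and $q\gamma=-q\Psi^{-1}\beta^*R$ is polynomial. Finally, $\Psi'=-\Psi\gamma\beta$, so Jacobi's formula gives (11). ∎

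*Proof of Proposition 3.2* The proof has three steps.

*Step 1: extraction of the singular part.* We omit the index $i$. Call an operator *polar* if its coefficients lie in $s^{-1}\mathbb C[s^{-1}]$. Polar operators are closed under sums, products and adjoints.

There is a unique factorization $W=VU$ into monic operators with $V-I$ polar and $U$ regular. Indeed, let $w_j,v_j,u_j$ be the coefficients of $\partial^{-j}$. The equation $W=VU$ prescribes $v_j+u_j$ in terms of $w_j$ and earlier coefficients, and this sum splits uniquely. In particular, $v_1,\dots,v_\kappa$ depend only on $w_1,\dots,w_\kappa$, and $v_1$ has the same residue as $w_1$.

By condition 1, $V^*RV$ is regular. Since $V^*RV-R$ is polar, we get $V^*RV=R$. By condition 2, $s^lV$ is regular, so $V=I+\sum_{k=1}^ls^{-k}a_k(\partial)$. Each $s^{-k}$ is a multiple of an iterated commutator of $\partial$ with $s^{-1}$. Hence $V=I+\beta s^{-1}\gamma$ with $\beta$ polynomial. Taking the inner dimension $\rho$ as small as possible makes the columns of $\beta$ and the rows of $\gamma$ independent. Condition 3 gives $\rho\ge1$.

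Lemma A.1 now applies. By (9) and (11),
$$
q'/q=-\sum_{j\ge1}(\operatorname{res}\operatorname{tr}v_j)\,z^{-j}. \tag{13}
$$
Thus $\deg q=\kappa$ by condition 3. Moreover, $L=(V-I)\,q(\partial)$ is a differential operator, that is, it contains no negative powers of $\partial$.

*Step 2: comparison of the two operators.* It suffices to prove $V_1=V_2$, since then $W_1^{-1}W_2=U_1^{-1}U_2$. Step 1 gives $V_1-V_2=O(\partial^{-\kappa-1})$. By (13), $q_2/q_1=1+O(z^{-\kappa})$, so $q_2=q_1+c$ for a constant $c$. The differential operator
$$
L_1-L_2=(V_1-V_2)q_1-c(V_2-I)
$$
is $O(\partial^{-1})$, and therefore vanishes. If $c=0$, we are done. This covers odd $\kappa$, because both $q_i$ are then odd polynomials.

*Step 3: exclusion of $c\neq0$.* Suppose that $c\ne0$. Then both $q_i$ are even. With $L=L_1=L_2$, we have
$$
V_i^{-1}=R_i^{-1}V_i^*R_i=I+q_i^{-1}\hat L_i,\qquad \hat L_i=R_i^{-1}L^*R_i .
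$$
The differential operator $\hat L_1-\hat L_2=q_1(V_1^{-1}-V_2^{-1})-c(V_2^{-1}-I)$ is again $O(\partial^{-1})$, and so vanishes. Hence $V_2^{-1}=R_1^{-1}V_2^*R_1$, and we may use $R=R_1$ for both operators.

Write $q=q_1$ and $V_1=I+\beta s^{-1}\gamma$. Then $V_2=I+\beta s^{-1}\gamma\,q/(q+c)$. Apply Lemma A.1 to these two representations, obtaining $\Psi$ and $\Psi_2$. By the first and last identities in (10), $\Lambda=\Psi_2-\Psi$ is constant and skew-symmetric. The third identity gives $q\Psi_2\gamma=(q+c)\Psi\gamma$, that is,
$$
q\Lambda\gamma=c\Psi\gamma=-c\beta^*R. \tag{14}
$$
The rows of $\beta^*R$ are independent, so $\Lambda$ is nonsingular. Therefore $\rho$ is even. We reach a contradiction by showing that $\rho=1$.

Put $M=c\Lambda^{-1}\Psi$. The adjoint of (14) is $q\gamma^*\Lambda=cR\beta$. Together with (10), (11) and (14), this gives
$$
M\gamma=q\gamma,\qquad \beta M=q\beta,\qquad M'=-q\gamma\beta,\qquad \operatorname{tr}M'=q' .
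$$
In particular, $MM'=M'M=qM'$. For an indeterminate $\xi$, it follows that
$$
\frac{\partial}{\partial z}\log\det(\xi I-M)=-\frac{q'}{\xi-q}.
$$
Since $q$ is an eigenvalue of $M$, we conclude that $\det(\xi I-M)=(\xi-q)\varphi(\xi)$ for a monic polynomial $\varphi$ with constant coefficients. As $q$ is nonconstant, $\varphi(q)\ne0$. Thus $q$ is a simple eigenvalue of $M$ over $\mathbb L$, with spectral projector $\Pi=\varphi(M)/\varphi(q)$ of rank one.

We have $\Pi\gamma=\gamma$ and $\beta\Pi=\beta$. Hence $M'=\Pi M'\Pi=q'\Pi$. Since $M$ commutes with $M'$, differentiating $\varphi(M)=\varphi(q)\Pi$ gives
$$
\varphi'(q)q'\Pi=\varphi'(q)q'\Pi+\varphi(q)\Pi' .
$$
So $\Pi$ is constant. Now $(I-\Pi)\gamma=0$, and the rows of $\gamma$ are independent. Therefore $\Pi=I$ and $\rho=1$, which is the required contradiction. ∎

## Appendix B Proof of Lemma 3.3

Let $\left[\begin{smallmatrix}X(s)\\Y(s)\end{smallmatrix}\right]$ be the image under $\mathrm e^{sH}$ of a basis matrix of $\mathcal L$. Then $X^{\rm T}Y$ is symmetric for all $s$. By analyticity, it suffices to exclude $\det X\equiv0$.

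Suppose that $\det X\equiv0$, and work on an interval where $X$ has constant rank. Let $c(s)$ be any smooth real vector in $\ker X(s)$, and put $p=Yc$. Differentiating $Xc=0$ gives $X\dot c=Np$. Since $p^{\rm T}X=c^{\rm T}X^{\rm T}Y=0$, we obtain $p^{\rm T}Np=0$. Thus $B^{\rm T}p=0$ and $X\dot c=0$.

It follows that $\ker X(s)$ is constant on the interval, so we may take $c\ne0$ constant. Then $\dot p=-A^{\rm T}p$ and $B^{\rm T}p=0$, and controllability gives $p=0$. Hence $Xc=Yc=0$, which contradicts the independence of the basis. ∎

## References

[1] Kalman R E, When is a linear control system optimal?, *Journal of Basic Engineering*, 1964, 86: 51–60.

[2] Jameson A and Kreindler E, Inverse problem of linear optimal control, *SIAM Journal on Control*, 1973, 11: 1–19.

[3] Li Y, Yao Y and Hu X, Continuous-time inverse quadratic optimal control problem, *Automatica*, 2020, 117: 108977.

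[4] Li Y, Wahlberg B and Hu X, Identifiability and solvability in inverse linear quadratic optimal control problems, *Journal of Systems Science and Complexity*, 2021, 34: 1840–1857.

[5] Jean F and Maslovskaya S, Inverse optimal control problem: the linear-quadratic case, *Proceedings of the IEEE Conference on Decision and Control*, 2018.

[6] Cao Y, Li Y, Zou Z and Hu X, Inverse continuous-time linear quadratic regulator: from control cost matrix to entire cost reconstruction, arXiv:2510.04083, 2025.

[7] Yu M and Ni Y-H, Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics, arXiv:2608.11932, 2026.

[8] Krichever I and Zabrodin A, Kadomtsev–Petviashvili turning points and CKP hierarchy, arXiv:2012.04482, 2020.

[9] Zabrodin A, Elliptic solutions to matrix CKP equation, arXiv:2608.08774, 2026.

[10] Wilson G, Collisions of Calogero–Moser particles and an adelic Grassmannian, *Inventiones Mathematicae*, 1998, 133: 1–41.

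[11] Bergvelt M, Gekhtman M and Kasman A, Spin Calogero particles and bispectral solutions of the matrix KP hierarchy, arXiv:0806.2613, 2008.

[12] Kwakernaak H and Sivan R, *Linear Optimal Control Systems*, Wiley, 1972.

[13] Sontag E D, *Mathematical Control Theory*, 2nd ed., Springer, 1998.

[14] Dickey L A, *Soliton Equations and Hamiltonian Systems*, 2nd ed., World Scientific, 2003.

[15] Kratz W, *Quadratic Functionals in Variational Analysis and Control Theory*, Akademie Verlag, 1995.

[16] Wright E M, Prouhet's 1851 solution of the Tarry–Escott problem of 1910, *American Mathematical Monthly*, 1959, 66: 199–201.
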